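\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\wt}{wt}

\title{Efficient Learning of Multi-index Models from Graph-aggregated Features: Beyond the Generative Leap Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
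The cost of learning a Gaussian multi-index model from independent samples is well understood. If the link has generative leap exponent $k\ge3$, efficient algorithms use $d^{k/2}$ samples in dimension $d$, and low-degree lower bounds match this rate. The corresponding threshold for dependent samples has remained unknown. In this paper, we study inputs that are obtained by aggregating independent Gaussian features over the neighborhoods of a graph. We propose a polynomial-time spectral algorithm that is built on moments of correlated pairs of nodes and does not know the link. On every bounded-degree graph without a clique component, it recovers the index space of every identifiable multi-index model from $O(d)$ nodes, whatever the value of $k$. The same holds along one autoregressive trajectory. On $\delta$-regular graphs with bounded neighborhood overlaps and $\delta\le d^{1/4}$, it uses $O(d\,\delta^{2k-4})$ nodes. We then show that, with label noise and polynomially large $\delta$, low-degree estimators need $d^{1-o(1)}\min\{\delta^2,\sqrt d\}^{k-2}$ nodes on these graphs. Hence the exponent is sharp in the low-degree sense, and the advantage over independent samples ends at degree $d^{1/4}$.
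\end{abstract}

\section{Introduction}

In a multi-index model, the label depends on a $d$-dimensional input only through its projection onto an unknown subspace of constant dimension. Neural networks with a narrow first layer are examples, and recovering this \emph{index space} is a standard formalization of feature learning \cite{BH25}. For independent Gaussian inputs, the cost of efficient recovery is governed by the generative exponent of the link \cite{DPLB24}, or by its multi-index version, the generative leap exponent $k$ \cite{DLB25}. About $d^{\max\{1,k/2\}}$ samples suffice, and they are necessary for low-degree tests, although the subspace has only $O(d)$ parameters. Related algorithms and trade-offs are given in \cite{DIKZ25,LM26}. All these works assume independent samples.

Samples on a graph are not independent, because nearby nodes aggregate common features. Zhang, Wang, Liu, Chen and Xiong \cite{ZWLCX20} showed that the method of moments survives this dependence. Each aggregated feature is still Gaussian and is correlated with at most $\delta^2$ others, where $\delta$ is the maximum degree. Hermite moments of the aggregated features therefore concentrate, by Janson's method for partly dependent sums \cite{J04}. They used this to learn one-hidden-layer graph neural networks with ReLU or sigmoid activations, at the cost of a factor $1+\delta^2$. A similar factor appears in the nonparametric analysis of \cite{CDKS26}. These works treat dependence as a cost and do not address links that are computationally hard.

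Another line of research shows that dependence can help on the Boolean cube. DNF formulas and juntas can be learned from a random walk \cite{BMOS05,AM08}, and juntas can be learned in this way by gradient methods \cite{CMM26}. These results exploit the fact that each step of the walk changes at most one coordinate of a known basis. An index space has no preferred basis, and two aggregated features differ in every direction. To our knowledge, the following question has been open:
\begin{quote}
\emph{Does the $d^{k/2}$ barrier persist when the inputs remain standard Gaussian but are dependent? If not, what is the threshold?}
\end{quote}

\textbf{Contributions.} We answer this question. We follow \cite{ZWLCX20} in taking moments of aggregated features, but we take them over the correlated \emph{pairs} of nodes. One $d\times d$ moment of a pair with correlation $\rho>0$ contains the information of every Hermite order $l\ge1$, with weight $\rho^{l-1}$ and without cancellation. This gives an algorithm with linear sample complexity on bounded-degree graphs for every $k$. For $\delta$-regular graphs with bounded overlaps and $k\ge3$, the sample complexity is $O(d\,\delta^{2k-4})$, which moves from $d$ to $d^{k/2}$ as $\delta$ grows to $d^{1/4}$. We prove a low-degree lower bound with the same exponent. It concerns estimation directly and allows arbitrary computation on the features.

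Section 2 describes the model, and Section 3 gives the algorithm. Section 4 states the guarantees and compares them with earlier ones. Section 5 works out an example, and Section 6 lists the remaining questions. The proofs are in the appendices.

\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and $\im=\sqrt{-1}$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The orthogonal projector onto $\cS$ is $P_\cS$, and $\Sym(M)=(M+M^T)/2$. The derivative in direction $x$ is $\partial_x$. The standard Gaussian measure is $\gamma$, and $\mathrm{He}_\alpha$ are the Hermite polynomials, with $\int\mathrm{He}_\alpha^2\,d\gamma=\alpha!$.

\section{Problem Formulation}

Let $\mathcal G$ be an undirected graph on $[N]$, and let $\cN_i$ consist of node $i$ and its neighbors. The feature matrix $X\in\R^{N\times d}$ has independent standard Gaussian entries. The nodes $1,\dots,n$ are labeled. The aggregated feature of node $i$ is
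\[
u_i=X^Ta_i,\qquad a_i=\mathbf 1_{\cN_i}/\sqrt{|\cN_i|}.
\]
Let $A\in\R^{n\times N}$ have rows $a_i^T$, and let $R=AA^T$. Each $u_i$ is standard Gaussian, and $\Cov(u_i,u_j)=R_{ij}I_d$. On a regular graph this is the aggregation of \cite{ZWLCX20}, rescaled to unit variance. Our upper bound allows any known matrix $A$ with unit rows.

A \emph{link} is a Markov kernel $\sP$ from $\R^K$ to $\R$. Both $K$ and $\sP$ are fixed as $d$ grows. Given $X$, the labels are independent with
\[
y_i\sim\sP(\cdot\mid W^{*T}u_i),\qquad i\in[n],
\]
where $W^*\in\R^{d\times K}$ has orthonormal, or nearly orthonormal, columns. The learner sees $A$, $X$ and $y$, and estimates the column space of $W^*$. A graph without edges gives the usual model with independent samples.

For a bounded measurable function $\psi$, let
\[
G_\psi(\mu)=\E\big[\psi(y)\,e^{\mu^Tz-\mu^T\mu/2}\big],\qquad z\sim\gamma,\quad y\sim\sP(\cdot\mid z).
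\]
This is an entire function whose derivatives at zero are the Hermite moments of $\psi(y)$. We assume that the link is \emph{identifiable}: no $x\neq0$ satisfies $\partial_xG_\psi\equiv0$ for all $\psi$. This says that the label depends on all $K$ directions.

\begin{definition}[Generative leap \cite{DLB25}]\label{def:leap}
For a subspace $\cS\subsetneq\R^K$, let $k(\cS)$ be the least $l\ge1$ such that the restriction of the tensor $\nabla^lG_\psi(\mu)$ to $\cS^\perp$ is nonzero for some $\psi$ and some $\mu\in\cS$. Contract all such restricted tensors of order $k(\cS)$ with $k(\cS)-1$ arbitrary vectors of $\cS^\perp$, and let $\cS^+$ be the span of $\cS$ and the resulting vectors. Put $(\R^K)^+=\R^K$, $\cS_0=\{0\}$ and $\cS_{t+1}=\cS_t^+$. The generative leap exponent is
\[
k=\max\{k(\cS_t):\cS_t\neq\R^K\}.
\]
\end{definition}

Identifiability and analyticity give $k(\cS)<\infty$, so $\cS_K=\R^K$. Ref.~\cite{DLB25} states the definition through Hermite moments conditional on $(y,P_\cS z)$. The two forms agree because the functions $e^{\mu^Tz}$, $\mu\in\cS$, span a dense set of square-integrable functions of $P_\cS z$.

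Two more notions are used only in the lower bound.

\begin{definition}\label{def:noise}
The link is \emph{noisy} if there are $\tau\in(0,1)$ and a subspace $\cS=\cS_t$ with $k(\cS)=k$ such that, for all $z$,
\[
\sP(\cdot\mid z)\ \ge\ \tau\int\sP(\cdot\mid P_\cS z+P_{\cS^\perp}z')\,\gamma(dz').
\]
\end{definition}

This holds if the label set is finite and every label has probability at least $\tau$. It also holds for any single-index model in which each label is replaced, with probability $\tau$, by an independent draw from its marginal. Replacing labels by independent ones at a fixed rate below one does not change $k$, since it multiplies all derivatives of $G_\psi$ by a nonzero constant.

\begin{definition}
An estimator has \emph{label degree} at most $D$ if each of its entries has the form $\sum_{T\subset[n],\,|T|\le D}f_T(X,(y_i)_{i\in T})$ with square-integrable terms.
\end{definition}

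This is coordinate degree \cite{K24}, counted only in the labels. The class contains the polynomials of degree $D$ in $(X,y)$ with square-integrable monomials. The functions $f_T$ may depend on the graph and the link.

\section{Proposed Learning Algorithm}

The algorithm takes a set $\cP$ of $m$ unordered pairs of distinct labeled nodes and a constant $b\ge2$. We assume that each node is in at most $\Delta$ pairs and that
\begin{equation}\label{eq:design}
\max_i\sum_{j\in[n]}R_{ij}^2\le b,\qquad 0<\rho\le R_{ij}\le1-1/b\quad\text{for all }\{i,j\}\in\cP .
\end{equation}
It has three components.

\textbf{Pair moments.} Suppose $s_{ij}$ is a Gaussian vector with $\Cov(s_{ij},u_i)=I$ and $\Cov(s_{ij},u_j)=0$, and $s_{ji}$ is defined symmetrically. For a smooth $F$, two integrations by parts give
\begin{equation}\label{eq:idea}
\E\big[F(u_i)F(u_j)\,(s_{ij}s_{ji}^T-\E s_{ij}s_{ji}^T)\big]=\E\big[\nabla F(u_i)\nabla F(u_j)^T\big].
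\end{equation}
The right side is a power series in $R_{ij}$ with positive semidefinite coefficients. As in \cite{DLB25}, we use a kernel to average over transformations of the label and of the directions found so far.

\textbf{Spectral truncation.} On a $\delta$-regular graph, $\|R\|=\delta+1$, and the large eigenvalues amplify the noise. Since \eqref{eq:idea} uses only two covariance conditions, we can remove these eigenvalues from $s_{ij}$ without any bias. Let $\Pi$ project onto the eigenspaces of $R$ with eigenvalue at most $4b^2$, and let $\widetilde R=\Pi R$. For $\{i,j\}\in\cP$, let $p_{ij}\in\R^n$ be the vector supported on $\{i,j\}$ with
\begin{equation}\label{eq:dual}
(\widetilde Rp_{ij})_i=1,\qquad(\widetilde Rp_{ij})_j=0 .
\end{equation}
Lemma \ref{lem:dual} shows that it exists and is unique.

\textbf{Feature splitting.} A well-connected graph cannot be divided into large independent batches. We divide the features instead, by the Gaussian cloning device (see, e.g., \cite{BBH18}). Let $J=2K+2$, draw independent copies $\widetilde X^{(1)},\dots,\widetilde X^{(J)}$ of $X$, and put
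\begin{equation}\label{eq:split}
X^{(s)}=\frac{X}{\sqrt J}+\widetilde X^{(s)}-\frac1J\sum_{s'=1}^J\widetilde X^{(s')},\qquad u_i^{(s)}=X^{(s)T}a_i .
\end{equation}
Computing covariances shows that the $X^{(s)}$ are independent standard Gaussian matrices. They satisfy $X=J^{-1/2}\sum_sX^{(s)}$.

\begin{algorithm}[h]
\caption{Pair Moment Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $A$, $X$, $y$, $K$, $\cP$ and $b$.
\STATE Compute \eqref{eq:dual} and \eqref{eq:split}. Fix $V_0\in\R^{d\times2K}$ with orthonormal columns.
\FOR{$t=1,\dots,K+1$}
\STATE For $\{i,j\}\in\cP$, set $s_{ij}=X^{(2t)T}A^T\Pi p_{ij}$, likewise $s_{ji}$, and
\[
\kappa_{ij}=\exp\Big(-\tfrac12(y_i-y_j)^2-\tfrac12\big\|V_{t-1}^T(u_i^{(2t-1)}-u_j^{(2t-1)})\big\|^2\Big).
\]
\STATE Set $M_t=\sum_{\{i,j\}\in\cP}\kappa_{ij}\big(\Sym(s_{ij}s_{ji}^T)-(p_{ij}^T\widetilde Rp_{ji})I_d\big)$.
\STATE Let $V_t$ consist of $2K$ leading orthonormal eigenvectors of $M_t^2$. Within a tied eigenspace, choose them uniformly at random.
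\ENDFOR
\STATE \textbf{Return:} the projector $\widehat P$ onto $K$ leading eigenvectors of $P_KP_{K+1}P_K$, where $P_t=V_tV_t^T$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} uses polynomially many arithmetic operations and $O(K)$ eigendecompositions. It is given neither $\sP$ nor $k$.

\section{Main Theoretical Results}

The results can be summarized in three points.

\textbf{1. Linear sample complexity at bounded degree.} When neighboring inputs have constant correlation, $O(d)$ nodes suffice for every identifiable link. The exponent $k$ affects only the constant.

\textbf{2. Sharp dependence on the degree.} A regular graph with bounded overlaps has about $N\delta^2$ correlated pairs. Each has correlation about $1/\delta$ and carries a signal of size $\delta^{-(k-1)}$. Recovery succeeds once $N\delta^2\cdot\delta^{-2(k-1)}$ exceeds a constant multiple of $d$. For noisy links and $\delta\le d^{1/4}$, low-degree estimators cannot gain a polynomial factor over this by using larger groups of nodes.

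\textbf{3. No advantage beyond degree $d^{1/4}$.} For larger degrees, the lower bound $d^{k/2-o(1)}$ of the independent model holds again.

The next lemma translates the graph structure into the parameters of \eqref{eq:design}. A graph has \emph{overlap} at most $b_0$ if $|\cN_i\cap\cN_j|\le b_0$ for all $i\ne j$. Graphs without $4$-cycles have overlap at most $3$.

\begin{lemma}\label{lem:graph}
Suppose all nodes are labeled.
\begin{enumerate}
\item[(a)] If the maximum degree is $\delta$ and no component is a clique, then $\|R\|\le1+\delta^2$, and \eqref{eq:design} holds for some $\cP$ with $m\ge N/2$, $\Delta=\delta$, $\rho=1/(\delta+1)$ and $b=2(1+\delta^2)$.
\item[(b)] If the graph is $\delta$-regular with overlap at most $b_0\le\delta$, then $\|R\|=\delta+1$, and \eqref{eq:design} holds for some $\cP$ with $m\ge N\delta^2/(2b_0)$, $\Delta=\delta^2$, $\rho=1/(\delta+1)$ and $b=b_0+1$.
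\end{enumerate}
\end{lemma}

\subsection{Formal theoretical guarantees}

Let $P^*$ be the projector onto the column space of $W^*$.

\begin{theorem}[Recovery]\label{thm:upper}
Fix an identifiable link with generative leap exponent $k$, a constant $b\ge2$ and $\varepsilon\in(0,1)$. There are $C,\eta>0$, depending only on $(\sP,b,\varepsilon)$, with the following property. Let $A$ have unit rows and satisfy \eqref{eq:design}. Suppose that $d\ge C$, $\|W^{*T}W^*-I\|\le\eta$ and
\begin{equation}\label{eq:samples}
m\ \ge\ C\left(\frac{d+\Delta\|R\|}{\rho^{2(k-1)}}+\frac{d\Delta}{\rho^{k-1}}\right).
\end{equation}
Then Algorithm \ref{alg} satisfies $\|\widehat P-P^*\|\le\varepsilon$ with probability at least $1-\varepsilon$.
\end{theorem}

\begin{theorem}[Low-degree lower bound]\label{thm:lower}
Fix a noisy identifiable link with $k\ge3$. Let $r=K-\dim\cS\ge1$, with $\cS$ as in Definition \ref{def:noise}. Fix $b_0\ge1$ and $\varepsilon_0\in(0,1/2]$, and let $W^*$ have independent $\cN(0,1/d)$ entries. Suppose the graph has maximum degree $\delta\ge d^{\varepsilon_0}$, that $R_{ij}\le b_0/\delta$ for $i\neq j$, and that
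\begin{equation}\label{eq:few}
n\le d^{1-\varepsilon_0}q^{k-2},\qquad q=\min\{\delta^2,\sqrt d\}.
\end{equation}
If $d\ge d_0(\sP,b_0,\varepsilon_0)$, every estimator $\widehat M$ of label degree at most $d^{\varepsilon_0/(22k)}$ satisfies
\[
\E\|\widehat M-W^*W^{*T}\|_F^2\ \ge\ (1-1/d)\,(r-2r^2q^{-2})=r-o(1).
\]
\end{theorem}

An error of $r+o(1)$ is what one obtains by knowing $W^*P_\cS$ and estimating the rest by zero. In particular, if $\cS=\{0\}$, no such estimator improves on $\widehat M=0$ by more than $o(1)$. The prior of Theorem \ref{thm:lower} satisfies $\|W^{*T}W^*-I\|\le\eta$ with probability $1-o(1)$, so both theorems apply to the same instances.

\begin{corollary}\label{cor}
Let $d$ and $W^*$ be as in Theorem \ref{thm:upper}, and let all $N$ nodes be labeled. The conclusion of that theorem holds in each of the following cases.
\begin{enumerate}
\item[(a)] The maximum degree is $\delta$, no component is a clique, and $N\ge C(\sP,\delta,\varepsilon)\,d$.
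\item[(b)] The inputs form a stationary autoregression, $R_{ij}=\rho^{|i-j|}$ with $\rho\in(0,1)$, and $N\ge C(\sP,\rho,\varepsilon)\,d$.
\item[(c)] The graph is $\delta$-regular with overlap at most $b_0\le\delta\le d^{1/4}$, $k\ge3$, and $N\ge C(\sP,b_0,\varepsilon)\,d\,\delta^{2k-4}$.
\end{enumerate}
For the graphs in (c) and a noisy link with $k\ge3$, the conclusion of Theorem \ref{thm:lower} holds when $\delta\ge d^{\varepsilon_0}$ and $N\le d^{1-\varepsilon_0}\delta^{2k-4}$.
\end{corollary}

The order $d$ in (a) and (b) is optimal among all estimators. Under the Gaussian prior and given $X$, the labels carry no information on the part of $W^*$ orthogonal to $u_1,\dots,u_n$.

\subsection{Comparison with existing works}

The best guarantee we know for general links comes from \cite{DLB25}. It can be applied on a graph by keeping $N/(1+\delta^2)$ nodes with disjoint neighborhoods, which requires $N=O(\delta^2d^{k/2})$. For $k\ge3$, Corollary \ref{cor}(c) improves on this by a factor $\delta^2(\sqrt d/\delta^2)^{k-2}$. It goes below the independent-sample lower bound of \cite{DPLB24,DLB25} whenever $\delta\le d^{1/4-\Omega(1)}$. The bounds of \cite{ZWLCX20} are linear in $d$, but they concern ReLU and sigmoid networks, whose index space is visible in moments of order at most two or three at a single node. Ref.~\cite{ZJVM26} finds spectral thresholds for generalized linear models with orthogonally invariant designs. Those designs have dependent rows, but that work does not give recovery for every link. Random shifts of the input distribution \cite{CMM25} also make hard links easier. In our model, the law of each single sample $(u_i,y_i)$ is the same as in the hard independent model.

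Several ingredients have precedents. Reading high-order spectral information from correlated pairs is the idea of the noise sensitivity model of \cite{BMOS05}. Outer products of smoothed gradients are used with query access in \cite{DMN19,DKKTZ23}; identity \eqref{eq:idea} estimates such a matrix from passive data. The kernel and the sequential conditioning follow \cite{DLB25}. Lemma \ref{lem:var} is a Gaussian form of the variance drop inequality \cite{MB07}, and it plays the role that Janson's bound has in \cite{ZWLCX20}. Lemma \ref{lem:cum} adapts the cumulant method of \cite{SW22}, in the orthogonal-expansion form of \cite{SW25}, to general label spaces. Our additions are the use of the correlations created by aggregation, the unbiased truncation that attains the right power of $\delta$, and the count of diagrams with two kinds of edges that shows this power to be optimal.

\section{An Explicit Example}

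We illustrate the results by an exact calculation; no simulations are reported. Consider the noisy Gaussian parity $y=\xi\,\mathrm{sign}(z_1\cdots z_K)$, where $K\ge3$ and $\xi$ is an independent sign with mean $\beta\in(0,1)$. Here $k=K$, and the link is noisy with $\cS=\{0\}$. Two standard Gaussians with correlation $\rho$ have sign correlation $\frac2\pi\arcsin\rho$. Hence, for orthonormal $W^*$ and $R_{ij}=\rho$, identity \eqref{eq:idea} becomes
\[
\E\big[y_iy_j(s_{ij}s_{ji}^T-\E s_{ij}s_{ji}^T)\big]=\beta^2\Big(\frac2\pi\Big)^K\frac{(\arcsin\rho)^{K-1}}{\sqrt{1-\rho^2}}\;P^* .
\]
This matrix is zero for independent samples, and it identifies the whole index space for every $\rho\in(0,1)$. For $K=6$, the resulting rates are as follows, up to factors $d^{o(1)}$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Graph & Polynomial time & Low-degree lower bound\\
\midrule
No edges \cite{DLB25} & $d^3$ & $d^3$\\
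Cycle or two-dimensional grid & $d$ & $d$\\
$d^{1/8}$-regular, no $4$-cycles & $d^2$ & $d^2$\\
$d^{1/4}$-regular, no $4$-cycles & $d^3$ & $d^3$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

The $d^{k/2}$ barrier for Gaussian multi-index models relies on the independence of the samples. Aggregation over a bounded-degree graph removes it. On regular graphs with bounded overlaps and degree at most $d^{1/4}$, the threshold is $d\,\delta^{2k-4}$.

The results have some limits. The lower bound needs label noise and, like other low-degree bounds, does not cover all polynomial-time algorithms. The constant in Theorem \ref{thm:upper} comes from a compactness argument and is not explicit. We do not prove a matching upper bound for $\delta>d^{1/4}$, and we do not determine the optimal dependence on $\delta$ for $k\le2$.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

Write $W^*=Q\Gamma$, where $\Gamma=(W^{*T}W^*)^{1/2}$ and $Q$ has orthonormal columns. Then $\|\Gamma-I\|\le\eta$ and $P^*=QQ^T$. Let $Q_\perp$ be an orthonormal basis of the complement. In this appendix, $\lesssim$ hides constants that depend only on $K$ and $b$.

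Let $\omega=(\omega_0,\omega')$ be standard Gaussian in $\R\times\R^{2K}$. For $\nu\in\mathbb C^K$, put
\[
G_{\omega_0,\Gamma}(\nu)=\E\big[e^{\im\omega_0y}e^{\nu^Tz-\nu^T\nu/2}\big],\qquad z\sim\gamma,\quad y\sim\sP(\cdot\mid\Gamma z).
\]
For $\Theta\in\R^{K\times2K}$ with $\|\Theta\|\le1$ and $x\in\R^K$, define
\begin{align}
\varphi_\omega(\mu)&=e^{-\|\omega'\|^2/2}\,G_{\omega_0,\Gamma}\Big(\frac{\mu+\im\Theta\omega'}{\sqrt J}\Big),\label{eq:phi}\\
\Lambda(x;\Theta,\Gamma)&=\E_\omega\sum_{l=0}^{k-1}\frac1{l!}\big\|\partial_x\nabla^l\varphi_\omega(0)\big\|_F^2,\notag\\
\err_t(\Theta)&=\max_{v\in\cS_t,\ \|v\|\le1}\big(\|v\|^2-\|\Theta^Tv\|^2\big)^{1/2}.\notag
\end{align}
Let $\Theta_t=Q^TV_t$. Then
\begin{equation}\label{eq:err}
\err_t(\Theta_t)=\|(I-P_t)QP_{\cS_t}\|=\max\big\{\|P_{\cS_t}Q^Tp\|:\ \|p\|=1,\ V_t^Tp=0\big\}.
\end{equation}

The proof has three steps. First, once $\cS_t$ has been found, $\Lambda$ is positive on every vector with a component in $\cS_{t+1}$ (Lemma \ref{lem:pos}). Second, $M_t$ dominates $m\rho^{k-1}\Lambda$ on the index space and is small on its complement (Lemma \ref{lem:round}). Third, keeping $2K$ eigenvectors makes a bound on the off-diagonal block of $M_t$ unnecessary (Lemma \ref{lem:lin}).

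\begin{lemma}\label{lem:pos}
For every $t\ge0$ and $\eta'>0$, there are $\eta'',\lambda>0$ such that $\Lambda(x;\Theta,\Gamma)\ge\lambda$ whenever $\err_t(\Theta)\le\eta''$, $\|\Gamma-I\|\le\eta''$, $\|x\|\le1$ and $\|P_{\cS_{t+1}}x\|\ge\eta'$.
\end{lemma}

\begin{lemma}\label{lem:round}
There is $C_1=C_1(K,b,\varepsilon)$ with the following property. Let $d\ge C_1$ and $\mathcal E=C_1\big(\sqrt{(d+\Delta\|R\|)m}+d\Delta\big)$. For each $t\in[K+1]$, with probability at least $1-\varepsilon/(2K+2)$,
\begin{align}
\|Q_\perp^TM_tQ_\perp\|&\le\mathcal E,\label{eq:perp}\\
x^TQ^TM_tQx&\ge m\rho^{k-1}\Lambda(x;\Theta_{t-1},\Gamma)-\mathcal E\qquad\text{for all }\|x\|\le1.\label{eq:par}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:lin}
If \eqref{eq:perp} holds, then $|p^TP^*M_tP^*p|\le2\mathcal E$ for every unit vector $p$ with $V_t^Tp=0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
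Put $\eta_{K+1}=\varepsilon/12$. For $t=K,\dots,0$, apply Lemma \ref{lem:pos} with $\eta'=\eta_{t+1}$, and call the resulting constants $\eta_t$ and $\lambda_t$. We may take $\eta_t\le\eta_{t+1}$. Let $\eta=\eta_0$ and $\lambda=\min_t\lambda_t$. For $C$ large enough, \eqref{eq:samples} gives $3\mathcal E<\lambda m\rho^{k-1}$. With probability at least $1-\varepsilon/2$, the bounds of Lemma \ref{lem:round} hold in all rounds.

On this event, we show by induction that $\err_t(\Theta_t)\le\eta_t$. The case $t=0$ holds because $\cS_0=\{0\}$. Assume the claim for $t-1$. Let $p$ be a unit vector with $V_t^Tp=0$, and let $x=Q^Tp$. By \eqref{eq:par} and Lemma \ref{lem:lin},
\[
m\rho^{k-1}\Lambda(x;\Theta_{t-1},\Gamma)\le3\mathcal E<\lambda m\rho^{k-1}.
\]
Lemma \ref{lem:pos} then forces $\|P_{\cS_t}x\|<\eta_t$, and \eqref{eq:err} proves the claim for $t$.

Since $\cS_K=\cS_{K+1}=\R^K$, we get $\|(I-P_t)P^*\|\le\varepsilon/12$ for $t=K,K+1$. Thus $\|P_KP^*P_{K+1}-P^*\|\le\varepsilon/6$.

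It remains to remove the extra directions. Condition on the labels, $X^{(J)}Q$, the matrices $X^{(s)}$ with $s<J$, and $V_K$. Then $X^{(J)}Q_\perp$ is still standard Gaussian. Hence the conditional law of $P_{K+1}$ is invariant under orthogonal maps that fix the columns of $Q$. The conditional mean of $(I-P^*)P_{K+1}(I-P^*)$ is therefore $c(I-P^*)$, and taking traces gives $c\le2K/(d-K)$. It follows that
\[
\E\|P_K(I-P^*)P_{K+1}\|_F^2\le\frac{4K^2}{d-K}.
\]
For $d\ge C$, this norm is at most $\varepsilon/12$ with probability at least $1-\varepsilon/2$. On both events, $\|P_KP_{K+1}-P^*\|\le\varepsilon/4$. The matrix $H=(P_KP_{K+1})(P_KP_{K+1})^T$ is then within $\varepsilon/2$ of $P^*$, so its $(K+1)$-th eigenvalue is at most $\varepsilon/2$. Since $\widehat P$ and $P^*$ have equal rank,
\[
\|\widehat P-P^*\|=\|(I-\widehat P)P^*\|\le\|(I-\widehat P)H\|+\|H-P^*\|\le\varepsilon.\qedhere
\]
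\end{proof}

\subsection{Proof of Lemma \ref{lem:pos}}

\begin{proof}
Let $f_{\omega_0}(z)=\int e^{\im\omega_0y}\sP(dy\mid z)$, which is bounded by one and continuous in $\omega_0$. A change of variables gives
\[
G_{\omega_0,\Gamma}(\nu)=\frac{(2\pi)^{-K/2}}{\det\Gamma}\int f_{\omega_0}(z)\exp\Big(-\tfrac12(\Gamma^{-1}z-\nu)^T(\Gamma^{-1}z-\nu)\Big)dz .
\]
By dominated convergence, this function and its $\nu$-derivatives are jointly continuous in $(\omega_0,\Gamma,\nu)$. By Fatou's lemma, $\Lambda$ is lower semicontinuous.

Suppose the lemma fails. By compactness, there are $x$ and $\Theta$ with $\|P_{\cS_{t+1}}x\|\ge\eta'$, $\err_t(\Theta)=0$ and $\Lambda(x;\Theta,I)=0$. Since $\|\Theta\|\le1$, we have $\Theta\Theta^Tv=v$ for $v\in\cS_t$. Thus the range of $\Theta$ contains $\cS_t$.

The integrand in $\Lambda$ is continuous in $\omega$, so it vanishes identically. Hence $\partial_x\nabla^lG_{\omega_0,I}$ vanishes on $\im\cS_t$ for all $\omega_0$ and $l<k$. By analyticity, it vanishes on $\cS_t$. For fixed $\mu\in\cS_t$, each entry of $\partial_x\nabla^lG_\psi(\mu)$ is the integral of $\psi$ against a finite signed measure. We have shown that the Fourier transform of this measure is zero. Therefore
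\begin{equation}\label{eq:vanish}
\partial_x\nabla^lG_\psi(\mu)=0\qquad\text{for all }\psi,\ \mu\in\cS_t,\ l<k.
\end{equation}

We have $x\perp\cS_0$. Suppose $x\perp\cS_s$ for some $s\le t$. Since $x\neq0$, we have $\cS_s\neq\R^K$. Apply \eqref{eq:vanish} with $l=k(\cS_s)-1$ and $\mu\in\cS_s$. It shows that $x$ is orthogonal to every vector added to $\cS_s$ in Definition \ref{def:leap}, so $x\perp\cS_{s+1}$. By induction, $x\perp\cS_{t+1}$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}

We use three auxiliary lemmas, which are proved in Appendix \ref{sec:aux}.

\begin{lemma}\label{lem:dual}
For $\{i,j\}\in\cP$, the $2\times2$ blocks of $R$ and $\widetilde R$ on $\{i,j\}$ have eigenvalues in $[1/(2b),2]$. For any numbers $\kappa_{ij}\in[0,1]$, the matrix $B=\sum_{\{i,j\}\in\cP}\kappa_{ij}\Sym(p_{ij}p_{ji}^T)$ satisfies $\|B\|_F\lesssim\sqrt m$ and $\|B\|\lesssim\Delta$.
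\end{lemma}

\begin{lemma}\label{lem:pair}
Let $(\chi,\chi',\sigma,\sigma')$ be centered and jointly Gaussian. Suppose $\chi$ and $\chi'$ are standard vectors with $\Cov(\chi,\chi')=\varrho I$, $0\le\varrho<1$. Suppose the scalars $\sigma,\sigma'$ satisfy $\E\sigma\chi=\E\sigma'\chi'=v$ and $\E\sigma\chi'=\E\sigma'\chi=0$. For a bounded measurable complex function $F$, let $\Phi(\mu)=\E F(\chi+\mu)$. Then
\[
\E\big[F(\chi)\overline{F(\chi')}(\sigma\sigma'-\E\sigma\sigma')\big]=\sum_{l\ge0}\frac{\varrho^l}{l!}\|\partial_v\nabla^l\Phi(0)\|_F^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:var}
Let $g$ be a standard Gaussian vector. For finitely many indices $e$, let $P_e$ be an orthogonal projector and $F_e$ a square-integrable function of $P_eg$. Then $\Var(\sum_eF_e)\le\|\sum_eP_e\|\sum_e\Var F_e$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:round}]
Represent $y_i$ as a measurable function of $W^{*T}u_i$ and an independent standard Gaussian variable $\zeta_i$.

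\emph{Step 1: the complement.} The matrix $Z=X^{(2t)}Q_\perp$ is standard Gaussian. It is independent of the labels, $V_{t-1}$ and $X^{(2t-1)}$, and hence of all $\kappa_{ij}$. Let $B$ be as in Lemma \ref{lem:dual}, and let $B'=A^T\Pi B\Pi A$. Since $\Pi AA^T\Pi=\widetilde R$,
\[
Q_\perp^TM_tQ_\perp=Z^TB'Z-\tr(B')I .
\]
Also $\|\Pi A\|^2\le4b^2$, so $\|B'\|_F\lesssim\sqrt m$ and $\|B'\|\lesssim\Delta$. For a standard Gaussian vector $g$, the Hanson--Wright inequality \cite{RV13} states that
\[
\Pr\big(|g^TB'g-\tr B'|>s\big)\le2\exp\big(-c\min\{s^2/\|B'\|_F^2,\ s/\|B'\|\}\big)
\]
with an absolute constant $c>0$. Condition on $B'$ and apply this to $g=Zv$, where $v$ ranges over a $1/4$-net of the sphere of size at most $9^d$. This gives $\|Q_\perp^TM_tQ_\perp\|\lesssim\sqrt{dm}+d\Delta$ with probability at least $1-2e^{-d}$.

\emph{Step 2: reduction to finitely many parameters.} The matrix $V_{t-1}$ depends on the labels, so we need a uniform bound on the index space. Write $(I-P^*)V_{t-1}=O\,\Xi_{t-1}^T$. Here $O\in\R^{d\times2K}$ has orthonormal columns orthogonal to $Q$ and is a measurable function of $V_{t-1}$. Then $\Theta_{t-1}^T\Theta_{t-1}+\Xi_{t-1}\Xi_{t-1}^T=I$.

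The matrix $X^{(2t-1)}Q_\perp$ is independent of $\big(V_{t-1},\zeta,(X^{(s)}Q)_{s\le J}\big)$. Hence
\[
g=\big((X^{(s)}Q)_{s\le J},\ X^{(2t-1)}O,\ \zeta\big)
\]
is a standard Gaussian vector. For deterministic $\Theta\in\R^{K\times2K}$ and $\Xi\in\R^{2K\times2K}$ with entries in $[-1,1]$, define
\begin{align*}
v_i&=\Theta^TQ^Tu_i^{(2t-1)}+\Xi\,O^Tu_i^{(2t-1)},\\
Y(\Theta,\Xi)&=\sum_{\{i,j\}\in\cP}e^{-(y_i-y_j)^2/2-\|v_i-v_j\|^2/2}\;Q^T\Sym\big(s_{ij}s_{ji}^T-\E s_{ij}s_{ji}^T\big)Q .
\end{align*}
This is a fixed function of $g$ and the parameters, and $Q^TM_tQ=Y(\Theta_{t-1},\Xi_{t-1})$. Let $\overline Y(\Theta,\Xi)$ be its mean at deterministic parameters.

\emph{Step 3: the mean.} Fix parameters with $\Theta^T\Theta+\Xi\Xi^T=I$. Let
\[
\chi_i=\big((Q^Tu_i^{(s)})_{s\le J},\ O^Tu_i^{(2t-1)}\big),\qquad F_\omega(\chi_i)=f_{\omega_0}(\Gamma Q^Tu_i)\,e^{\im\omega'^Tv_i}.
\]
The vectors $\chi_i,\chi_j$ are standard Gaussian with cross-covariance $R_{ij}I$. The Gaussian kernel is the characteristic function of $\omega$. Its average over $\zeta_i,\zeta_j$ is therefore $\E_\omega F_\omega(\chi_i)\overline{F_\omega(\chi_j)}$.

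By \eqref{eq:dual}, Lemma \ref{lem:pair} applies to $\sigma=x^TQ^Ts_{ij}$ and $\sigma'=x^TQ^Ts_{ji}$, where $v$ equals $x$ in block $2t$ of $\chi_i$ and zero elsewhere. For a shift $\mu$ in that block,
\[
\Phi(\mu)=\E\Big[f_{\omega_0}(\Gamma Q^Tu_i)\exp\big(\im\omega'^Tv_i+\mu^TQ^Tu_i^{(2t)}-\|\mu\|^2/2\big)\Big].
\]
The vectors $v_i$ and $Q^Tu_i^{(2t)}$ are independent and standard Gaussian. With $z=Q^Tu_i$, we have $\Cov(z,v_i)=\Theta/\sqrt J$ and $\Cov(z,Q^Tu_i^{(2t)})=I/\sqrt J$. Given $z$, the exponential thus has mean $e^{-\|\omega'\|^2/2}e^{\nu^Tz-\nu^T\nu/2}$, where $\nu=(\mu+\im\Theta\omega')/\sqrt J$. Hence $\Phi(\mu)=\varphi_\omega(\mu)$ as in \eqref{eq:phi}.

All terms in Lemma \ref{lem:pair} are nonnegative. Keep those with $l<k$ and with all derivatives in block $2t$. Since $R_{ij}^l\ge\rho^{k-1}$, we obtain
\begin{equation}\label{eq:mean}
x^T\overline Y(\Theta,\Xi)x\ge m\rho^{k-1}\Lambda(x;\Theta,\Gamma).
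\end{equation}

\emph{Step 4: the fluctuation.} Each column of $Q$ contributes a block $\R^N\otimes\R^J$ to $g$. Let $\tilde a_l^T$ be row $l$ of $\Pi A$, and let $\mathbf e_s$ be the standard basis of $\R^J$. In such a block, the summand of the pair $e=\{i,j\}$ depends only on the six directions
\[
\tilde a_l\otimes\mathbf e_{2t},\qquad a_l\otimes\mathbf e_{2t-1},\qquad a_l\otimes\mathbf 1/\sqrt J,\qquad l\in\{i,j\}.
\]
Consider a combination of these vectors with norm one. Its component in a copy $s\notin\{2t-1,2t\}$ involves only the third pair of vectors. Their coefficients are therefore $\lesssim1$, by Lemma \ref{lem:dual}. The components in copies $2t-1$ and $2t$ then bound the other four coefficients in the same way. So the Gram matrix of the six vectors has smallest eigenvalue $\gtrsim1$. Consequently, the projector onto their span is at most a constant times the sum of their six outer products.

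Now sum over $\cP$. Each node occurs at most $\Delta$ times, and both $\sum_la_la_l^T$ and $\sum_l\tilde a_l\tilde a_l^T$ have norm at most $\|R\|$. The same argument applies to the columns of $X^{(2t-1)}O$, with directions $a_i,a_j$, and to $\zeta$, with two coordinate directions. The summand of $e$ is thus a function of $P_eg$, for block-diagonal projectors that satisfy $\|\sum_eP_e\|\lesssim\Delta\|R\|$.

Every derivative of a summand in $(\Theta,\Xi)$, of order at most $3K^2+1$, is also a function of $P_eg$. It is bounded by a fixed polynomial in Gaussian variables of variance $\lesssim1$. By Lemma \ref{lem:var}, each entry of the corresponding derivative of $Y$ has variance $\lesssim\Delta\|R\|m$. The Sobolev inequality on the cube $[-1,1]^{6K^2}$ gives
\[
\E\sup_{\Theta,\Xi}\|Y-\overline Y\|_F^2\ \lesssim\sum_{|\alpha|\le3K^2+1}\int\E\|\partial^\alpha(Y-\overline Y)\|_F^2\ \lesssim\ \Delta\|R\|m .
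\]
Markov's inequality and \eqref{eq:mean} prove \eqref{eq:par}. Together with Step 1, this proves the lemma.
\end{proof}

\subsection{Proofs of Lemma \ref{lem:lin} and the auxiliary lemmas}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
The matrix $M_t-(I-P^*)M_t(I-P^*)$ has rank at most $2K$. Hence the $(2K+1)$-th singular value of $M_t$ is at most $\mathcal E$, and $\|M_tp\|\le\mathcal E$. Put $p_1=P^*p$ and $p_2=p-p_1$. Then $\|p_1-p_2\|=1$, and by symmetry
\[
p_1^TM_tp_1=(p_1-p_2)^TM_tp+p_2^TM_tp_2 .
\]
Each term on the right is at most $\mathcal E$ in absolute value.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The block of $R$ has eigenvalues $1\pm R_{ij}\in[1/b,2]$. We have $0\preceq R-\widetilde R\preceq R^2/(4b^2)$ and $(R^2)_{ii}\le b$. So the block of $R-\widetilde R$ is positive semidefinite with trace at most $1/(2b)$. This proves the first claim.

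Let $h\ge1/(4b^2)$ be the determinant of the block of $\widetilde R$. Then $(p_{ij})_i=\widetilde R_{jj}/h$ and $(p_{ij})_j=-\widetilde R_{ij}/h$. The off-diagonal entries of $B$ are therefore $\lesssim1$ in absolute value and supported on $\cP$. If node $i$ is in $\Delta_i$ pairs, then
\[
|B_{ii}|\lesssim\sum_{j:\{i,j\}\in\cP}|\widetilde R_{ij}|\le\sqrt{\Delta_i(\widetilde R^2)_{ii}}\le\sqrt{\Delta_ib}.
\]
Summing squares gives $\|B\|_F^2\lesssim m$. The absolute row sums give $\|B\|\lesssim\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
First let $F$ be a polynomial. Two Gaussian integrations by parts turn the left side into $\E[\partial_vF(\chi)\overline{\partial_vF(\chi')}]$. Mehler's formula, $\E[h(\chi)\overline{h(\chi')}]=\sum_l\frac{\varrho^l}{l!}\|\E\nabla^lh(\chi)\|_F^2$, gives the identity.

Both sides are quadratic forms in $F$. The left side is continuous on $L^4(\gamma)$ by H\"older's inequality. The right side is at most $\|v\|^2\max_l(l+1)\varrho^l\,\|F\|_{L^2(\gamma)}^2$, so it is continuous as well. Polynomials are dense in $L^4(\gamma)$, and the identity extends to bounded $F$.
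\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Fix $l\ge1$. Identify the Hermite component of $F_e$ of order $l$ with a symmetric tensor $f_e$, and let $f=\sum_ef_e$. We have $P_e^{\otimes l}f_e=f_e$ and $P_e^{\otimes l}\preceq P_e\otimes I$. By Cauchy--Schwarz,
\[
\|f\|_F^2=\sum_e\langle f_e,P_e^{\otimes l}f\rangle\le\Big(\sum_e\|f_e\|_F^2\Big)^{1/2}\Big\|\sum_eP_e\Big\|^{1/2}\|f\|_F .
\]
Cancel $\|f\|_F$, square, and sum over $l$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

The proof again has three steps. We bound the correlation of an estimator with the target by cumulants (Lemma \ref{lem:cum}), expand the cumulants in diagrams (Lemma \ref{lem:diag}), and bound the total weight of each type of diagram (Lemma \ref{lem:count}).

Let $D=\lfloor d^{\varepsilon_0/(22k)}\rfloor$. By truncation, we may assume that all terms of the estimator are bounded. Rotate $\R^K$ so that $W^*=[W_0,W_1]$, where $W_0$ corresponds to $\cS$ and $W_1\in\R^{d\times r}$. \emph{We condition on $X$ and $W_0$ unless stated otherwise.}

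The vectors $z_i=W_1^Tu_i$ are centered and jointly Gaussian with covariance $(I+E)\otimes I_r$, where
\[
E_{ij}=u_i^Tu_j/d-\mathbf 1\{i=j\}.
\]
Write $i\sim j$ if $i\neq j$ and $R_{ij}\neq0$. Each node has at most $\delta^2$ such partners. Since $n\le d^{k/2}$, Bernstein's inequality and a union bound give $L_1=C(k,b_0)\log d$ such that, with probability at least $1-1/d$ over $X$,
\begin{equation}\label{eq:good}
E_{ij}^2\le L_1\big(\delta^{-2}\mathbf 1\{i\sim j\}+d^{-1}\big)\quad\text{and}\quad\|u_i\|_\infty^2\le L_1\qquad\text{for all }i,j.
\end{equation}

Let $\sP_i(\cdot\mid z)=\sP(\cdot\mid W_0^Tu_i,z)$ and $\overline\sP_i=\int\sP_i(\cdot\mid z)\gamma(dz)$. Definition \ref{def:noise} gives $\sP_i(\cdot\mid z)\ge\tau\overline\sP_i$. Almost surely, we also have
\begin{equation}\label{eq:orth}
\int\mathrm{He}_\alpha(z)\,\sP_i(\cdot\mid z)\,\gamma(dz)=0\qquad\text{for }1\le|\alpha|<k .
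\end{equation}
Indeed, $k(\cS)=k$ says that the bounded function $z_0\mapsto\iint\psi(y)\mathrm{He}_\alpha(z)\sP(dy\mid z_0,z)\gamma(dz)$ is orthogonal in $L^2(\gamma)$ to all exponentials. It is therefore zero almost everywhere. Let $\psi$ range over the indicators of rational half-lines, and note that $W_0^Tu_i$ has a density when $\cS\neq\{0\}$.

Fix $l\in[r]$ and the target $\theta=d\,(W_1)_{1l}(W_1)_{2l}$. For $T\subset[n]$, let $\mu_T$ be the law of $y_T$, and let $\nu_T(\cdot)=\E[\theta\,\mathbf 1\{y_T\in\cdot\}]$. Define signed measures $\sC_T$ recursively by
\begin{equation}\label{eq:rec}
\nu_T=\sum_{T'\subset T}\sC_{T'}\otimes\mu_{T\setminus T'} .
\end{equation}
In particular, $\sC_\emptyset=\E\theta=0$. Call a bounded function $h(y_T)$ \emph{centered} if integrating any one variable $y_i$ against $\overline\sP_i$ gives zero. Let $\|h\|_T$ be its norm in $L^2(\bigotimes_{i\in T}\overline\sP_i)$, and put
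\[
\|\sC_T\|_*=\sup\Big\{\int h\,d\sC_T:\ h\text{ centered},\ \|h\|_T\le1\Big\}.
\]

\begin{lemma}\label{lem:cum}
Let $f=\sum_{|T|\le D}f_T(y_T)$ have bounded terms, and suppose $\|\sC_T\|_*<\infty$ for $|T|\le D$. Then
\[
(\E\theta f)^2\le\E f^2\sum_{1\le|T|\le D}\tau^{-|T|}\|\sC_T\|_*^2 .
\]
\end{lemma}

A \emph{diagram} on $T$ is a connected multigraph on $T\cup\{\circ\}$, with loops allowed at the nodes of $T$. The root $\circ$ has exactly two edges, numbered $1$ and $2$, and both lead to $T$. An edge $ij$ within $T$ has weight $E_{ij}$. Root edge number $a$, ending at $i$, has weight $(u_i)_a/\sqrt d$. Let $e(H)$ be the number of edges of a diagram $H$, and $\wt(H)$ the product of their weights. Call $H$ \emph{admissible} if every node of $T$ has degree at least $k$, with loops counted twice.

\begin{lemma}\label{lem:diag}
Suppose \eqref{eq:good} holds and $d$ is large. For $1\le|T|\le D$,
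\[
\|\sC_T\|_*^2\le2\sum_{H\text{ admissible on }T}\big(2r^2(D+2)^4\big)^{e(H)}\wt(H)^2 .
\]
\end{lemma}

The two terms in \eqref{eq:good} lead to two kinds of edges. \emph{Short} edges represent correlations due to the graph. \emph{Long} edges represent accidental correlations of size $d^{-1/2}$.

\begin{lemma}\label{lem:count}
Take an admissible diagram with $p$ non-root nodes and $e$ edges. Color $s$ edges short and $\ell=e-s$ edges long, so that all loops and root edges are long. Suppose the short edges divide the non-root nodes into $c$ components. Then \eqref{eq:few} implies
\[
n^c\,\delta^{2(p-c)}\,\delta^{-2s}\,d^{-\ell}\le q^{-2}\,d^{-\varepsilon_0e/(3k)} .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose \eqref{eq:good} holds. Insert it in Lemma \ref{lem:diag} and expand the product over the edges. Then $\wt(H)^2$ is at most a sum of terms $L_1^e\delta^{-2s}d^{-\ell}$. The sum runs over the colorings in which every short edge joins two nodes $i\sim j$.

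Each colored diagram can be described by a list of $e$ colored edges on $[p]\cup\{\circ\}$ and an injection $[p]\to[n]$. There are at most $(2(D+2)^2)^e$ lists. For a given list, there are at most $n^c\delta^{2(p-c)}$ valid injections: place one node of each short component, and follow a spanning tree. Connectivity gives $p\le e$, so $\tau^{-p}\le\tau^{-e}$. By Lemma \ref{lem:count},
\[
\sum_{1\le|T|\le D}\tau^{-|T|}\|\sC_T\|_*^2\le2Dq^{-2}\sum_{e\ge2}\Big(\frac{4r^2(D+2)^6L_1}{\tau\,d^{\varepsilon_0/(3k)}}\Big)^e .
\]
Since $D^7\log d=o(d^{\varepsilon_0/(3k)})$, the ratio of this series is at most $1/(2D)$ for large $d$. The right side is then at most $q^{-2}$.

By Lemma \ref{lem:cum}, $(\E\theta f)^2\le\vartheta\,\E f^2$ with $\vartheta=q^{-2}$ when \eqref{eq:good} holds. Otherwise the same bound holds with $\vartheta=1$, by Cauchy--Schwarz.

The variable $\theta_+=d\,(W_1W_1^T)_{12}$ is a sum of $r$ orthonormal targets of this form. Hence
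\[
\E(f-\theta_+)^2\ge\E f^2-2r\sqrt{\vartheta\,\E f^2}+r\ge r-r^2\vartheta .
\]
Take $f=d\,(\widehat M-W_0W_0^T)_{12}$, which has the required form given $X$ and $W_0$. Now average over $X$ and $W_0$. The mean of $\vartheta$ is at most $q^{-2}+d^{-1}\le2q^{-2}$, so
\[
\E\big(\widehat M-W^*W^{*T}\big)_{12}^2\ge d^{-2}(r-2r^2q^{-2}).
\]
The same argument applies to each of the $d(d-1)$ off-diagonal entries, and summing proves the theorem.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cum}}

\begin{proof}
By the Hoeffding decomposition with respect to $\bigotimes_i\overline\sP_i$, we may assume that every $f_T$ is centered. Define the centered functions
\[
h_T(y_T)=\sum_{T'\supset T}\int f_{T'}(y_T,\cdot)\,d\mu_{T'\setminus T},\qquad|T|\le D.
\]
Equation \eqref{eq:rec} gives $\E\theta f=\sum_T\int h_T\,d\sC_T$. By Cauchy--Schwarz, it suffices to show that $\E f^2\ge\sum_T\tau^{|T|}\|h_T\|_T^2$.

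Since $\sP_i\ge\tau\overline\sP_i$, we can generate the labels as follows. Draw $\beta_i\sim\mathrm{Bernoulli}(\tau)$ and $y_i'\sim\overline\sP_i$, independently of each other and of $W_1$. If $\beta_i=1$, set $y_i=y_i'$. Otherwise, draw $y_i$ from $(\sP_i(\cdot\mid z_i)-\tau\overline\sP_i)/(1-\tau)$.

The variables $U_T=h_T(y_T')\prod_{i\in T}\beta_i$ are orthogonal, and $\E U_T^2=\tau^{|T|}\|h_T\|_T^2$. The labels outside $T$ are independent of $(\beta_T,y_T')$, so
\[
\E fU_T=\tau^{|T|}\sum_{T'}\E\big[f_{T'}(y'_{T'\cap T},y_{T'\setminus T})\,h_T(y_T')\big]=\tau^{|T|}\|h_T\|_T^2 .
\]
Here the terms with $T'\not\supset T$ vanish because $h_T$ is centered. Bessel's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:diag}}

\begin{proof}
Define $\mu_T^z$, $\nu_T^z$ and $\sC_T^z$ as in \eqref{eq:rec}, with $z_T$ in place of $y_T$. The kernel $\bigotimes_{i\in T}\sP_i$ maps $\mu_T^z$ to $\mu_T$ and $\nu_T^z$ to $\nu_T$, and it respects tensor products. Hence it maps $\sC_T^z$ to $\sC_T$.

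For large $d$, \eqref{eq:good} implies that every principal submatrix of $E$ of order at most $D$ has norm at most $1/2$. Also, $\E[\theta\mid z_T]$ is a quadratic polynomial. So $\mu_T^z$, $\nu_T^z$ and $\sC_T^z$ have densities in $L^2(\gamma)$. Write the last density as $\sum_\alpha c_\alpha\mathrm{He}_\alpha$, where $\alpha=(\alpha_i)_{i\in T}$ and $\alpha_i\in\mathbb N^r$.

Let $h$ be centered, and let $\tilde h(z_T)=\int h\,d\bigotimes_i\sP_i(\cdot\mid z_i)$. Jensen's inequality gives $\|\tilde h\|_{L^2(\gamma)}\le\|h\|_T$. By centering and \eqref{eq:orth}, $\tilde h$ is orthogonal to $\mathrm{He}_\alpha$ whenever some $|\alpha_i|<k$. Since $\int h\,d\sC_T=\int\tilde h\,d\sC_T^z$, we obtain
\begin{equation}\label{eq:proj}
\|\sC_T\|_*^2\le\sum_{\alpha:\ \min_i|\alpha_i|\ge k}\alpha!\,c_\alpha^2 .
\end{equation}

To compute $c_\alpha$, integrate each measure against $\exp\big(\sum_it_i^Tz_i-\|t_i\|^2/2\big)$, where $t_i\in\R^r$. This transform turns tensor products into products, and it sends $\sC_T^z$ to $\sum_\alpha c_\alpha t^\alpha$. The transforms of $\mu_T^z$ and $\nu_T^z$ are
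\[
\widehat\mu_T(t)=\exp\Big(\frac12\sum_{i,j\in T}E_{ij}t_i^Tt_j\Big),\qquad
\widehat\nu_T(t)=\widehat\mu_T(t)\prod_{a=1}^2\Big(\sum_{i\in T}\frac{(u_i)_a}{\sqrt d}\,t_{il}\Big).
\]
Expanding the exponential writes $\widehat\nu_T$ as a sum of terms $\wt(H)\pi_H(t)$ over rooted multigraphs, not necessarily connected. If $H$ has edge multiplicities $h_{ij}$ and root edges ending at $i_1,i_2$, then
\[
\pi_H(t)=t_{i_1l}\,t_{i_2l}\prod_{i<j}\frac{(t_i^Tt_j)^{h_{ij}}}{h_{ij}!}\prod_i\frac{(t_i^Tt_i)^{h_{ii}}}{2^{h_{ii}}h_{ii}!}.
\]
Each such multigraph splits uniquely into the component of the root and a multigraph on the remaining nodes. This is the recursion \eqref{eq:rec}. Hence $\sum_\alpha c_\alpha t^\alpha$ is the sum over connected $H$, that is, over diagrams. The degree of $\pi_H$ in $t_i$ is $\deg_H(i)$, so exactly the admissible diagrams contribute to \eqref{eq:proj}.

Give power series the norm in which the monomials $t^\alpha$ are orthogonal with squared norm $\alpha!$. Apart from its denominators, $\pi_H$ is a sum of at most $r^{e(H)}$ monomials. Each has norm at most $\prod_i\sqrt{\deg_H(i)!}$. The multinomial theorem gives
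\[
\deg_H(i)!\le(D+2)^{\deg_H(i)}(2h_{ii})!\prod_{j\ne i}h_{ij}! .
\]
Since $\sum_i\deg_H(i)\le2e(H)$ and $\sqrt{(2h)!}\le2^hh!$, the norm of $\pi_H$ is at most $(r(D+2))^{e(H)}$. The triangle inequality yields
\[
\|\sC_T\|_*\le\sum_{H\text{ admissible}}\big(r(D+2)\big)^{e(H)}|\wt(H)| .
\]
Finally, let $L=2(D+2)^2$. A diagram is determined by at most $L/2$ edge multiplicities, so $\sum_HL^{-e(H)}\le(1-1/L)^{-L/2}\le2$. Cauchy--Schwarz with the weights $L^{-e(H)}$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}

\begin{proof}
Let component $j\in[c]$ contain $p_j$ nodes, $s_j$ short edges and $\ell_j$ ends of long edges. Then $\sum_j\ell_j=2\ell-2$. Connectivity gives $\ell_j\ge1$, $s\ge p-c$ and $\ell\ge c$. Admissibility gives $2s_j+\ell_j\ge kp_j$. Define
\[
x_j=s_j+\ell_j-p_j-k+1 .
\]
We claim that $x_j\ge0$. If $p_j=1$, then $s_j=0$ and $\ell_j\ge k$, as needed. If $p_j\ge2$, then
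\[
2(s_j+\ell_j)\ge kp_j+1=2(p_j+k-2)+(k-2)(p_j-2)+1>2(p_j+k-2),
\]
and the claim follows by integrality.

Since $k\ge3$, we also have $p_j\le\frac23(s_j+\ell_j)$. Thus $s_j+\ell_j\le3(x_j+k-1)\le3k(1+x_j)$. Using $\ell\ge2$, we get
\begin{equation}\label{eq:edges}
e\le s+2\ell-2=\sum_j(s_j+\ell_j)\le3k\sum_j(1+x_j).
\end{equation}

Now use $\delta^2\ge q$, $d\ge q^2$ and $n/d\le d^{-\varepsilon_0}q^{k-2}$:
\begin{align*}
n^c\delta^{2(p-c)}\delta^{-2s}d^{-\ell}
&=(n/d)^c\,\delta^{-2(s-p+c)}\,d^{-(\ell-c)}\\
&\le d^{-\varepsilon_0c}\,q^{(k-2)c-(s-p+c)-2(\ell-c)}
=q^{-2}\prod_{j=1}^cd^{-\varepsilon_0}q^{-x_j}.
\end{align*}
Since $q\ge d^{\varepsilon_0}$, this is at most $q^{-2}d^{-\varepsilon_0\sum_j(1+x_j)}$. Inequality \eqref{eq:edges} completes the proof.
\end{proof}

\section{Proofs of Lemma \ref{lem:graph} and Corollary \ref{cor}}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
We have $R_{ij}=|\cN_i\cap\cN_j|/\sqrt{|\cN_i||\cN_j|}\in[0,1]$, and each row of $R$ has at most $1+\delta^2$ nonzero entries.

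(a) The bounds on $\|R\|$ and $\sum_jR_{ij}^2$ follow at once. Let $\cP$ consist of the edges $\{i,j\}$ with $\cN_i\neq\cN_j$. If node $i$ is in no such edge, then $\cN_i$ is a clique component. Hence $m\ge N/2$. For a pair in $\cP$, the intersection $\cN_i\cap\cN_j$ is nonempty and strictly smaller than the larger neighborhood. Therefore
\[
\frac1{\delta+1}\le R_{ij}\le\sqrt{\frac{\delta}{\delta+1}}\le1-\frac1{2(\delta+1)}\le1-\frac1b .
\]

(b) Each row of $R$ sums to $\delta+1$, so $\|R\|=\delta+1$. The nonzero off-diagonal entries lie in $[1/(\delta+1),b_0/(\delta+1)]$. Each row thus has at least $\delta(\delta+1)/b_0$ of them, and $\sum_jR_{ij}^2\le1+b_0$. Since $b_0\le\delta$, they are at most $1-1/(b_0+1)$. Take $\cP$ to be the set of all correlated pairs.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In (a), Lemma \ref{lem:graph}(a) shows that $b$, $\Delta$, $\|R\|$ and $1/\rho$ are bounded in terms of $\delta$, while $m\ge N/2$. In (b), take $A=R^{1/2}$ and let $\cP$ consist of consecutive pairs. Then $m=N-1$ and $\Delta=2$, and we may take $b=2/(1-\rho)\ge\|R\|$. In both cases, \eqref{eq:samples} holds once $N$ is a large enough multiple of $d$.

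In (c), Lemma \ref{lem:graph}(b) gives $\Delta\|R\|\le2\delta^3\le2d$. The right side of \eqref{eq:samples} is $O(d\delta^{2k-2}+d\delta^{k+1})$, which is $O(d\delta^{2k-2})$ because $k\ge3$. Since $m\ge N\delta^2/(2b_0)$, it suffices that $N\ge Cd\,\delta^{2k-4}$. For the last statement, $R_{ij}\le b_0/\delta$ for $i\ne j$ and $q=\delta^2$, so Theorem \ref{thm:lower} applies.
\end{proof}

\end{document}
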